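# The generalized Mallows model as the limit law of tracking errors in dense networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Generalized Mallows Model (GMM) under the Hamming distance has been proposed as the distribution of the matchings returned by a multi-object tracker. We study when it follows from a mechanism of errors in which items $i$ and $j$ exchange their tracks at rate $r_{ij}$. The network of rates is assumed to be dense: the rates are $O(1/n)$ and the spectral gap is bounded below. No symmetry among the items is needed. After an explicit time, the whole matching is close in total variation to the GMM with $\theta_j=\log(1+ne^{-d_jt})$, where $d_j=\sum_i r_{ij}$. This can happen at half the mixing time, when polynomially many items are still undisturbed. For regular dense networks, and for rates given by a positive continuous kernel, we prove a sharp threshold at $\log n/(2\gamma)$, where $\gamma$ is the spectral gap of the bulk of the network. From time $1$ until shortly before the threshold, the law is asymptotically singular to every Hamming GMM. The approximation also holds, from a correspondingly earlier time, for partial matchings on a large random set of tracks.

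*Keywords:* Generalized Mallows Model; Hamming distance; interchange process; matching; multi-object tracking; total variation

## 1. Introduction

Distance-based models describe a random permutation by a central permutation and a few dispersion parameters. They go back to Mallows [11], and were extended to other distances and to one parameter per position in [2,5]. Irurozki, Calvo and Lozano [7] introduced the Generalized Mallows Model (GMM) under the Hamming distance as a model for matchings. They showed how to normalize it, sample from it and fit it.

Their leading example is multi-object tracking. A system follows $n$ players and may confuse two of them when they cross. The resulting matching is assumed in [7] to follow a GMM, in which a player who seldom crosses the others has a large dispersion parameter. The tracking literature instead describes the errors directly, as random transpositions with pair-dependent rates [6,9]. This is the interchange process. It has $\binom n2$ parameters and, in general, no usable likelihood. It is natural to ask whether the tractable model is a consequence of this mechanism.

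In this paper, we answer that question for dense networks, those with rates $O(1/n)$ and a spectral gap bounded below. Let $T_n$ be the time at which the expected number of items that have never crossed equals one. Let $\gamma$ be the spectral gap after the slowest $n/\log n$ items are discarded. Theorem 1 shows that the matching is asymptotically a GMM from time $(1+\varepsilon)\max\{T_n,\gamma^{-1}\log n\}/2$ on. Its parameters depend on the network only through the total crossing rate of each item. The theorem also covers partial matchings on $m$ random tracks, for any large $m\le n$.

Theorem 2 is a converse for dense networks that are regular or have all their rates of the same order. Between times $1$ and $(1-\varepsilon)\log n/(2\gamma)$, one observed matching suffices to reject any given GMM, whatever its centre and dispersions. The two bounds meet for regular networks and for rates given by a positive continuous kernel.

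The closest earlier work concerns equal rates. Diaconis and Shahshahani [4] found the mixing time of random transpositions, and Teyssier [18] found the limit profile. Jain and Sawhney [8] proved that the walk is almost uniform on the cards it has touched, in a window around the mixing time in which at most $\sqrt{\log n}$ cards are expected to be untouched. There are related results for other conjugacy-invariant walks [16,19], and Shen [17] uses the comparison measure of [8] at earlier times for decks with repeated cards. For unequal rates, Nestoridi and Yan [13] proved cutoff with two classes of cards, and Alon [1] bounded the mixing time on general graphs.

We extend the distributional result of [8], with a weaker error term, in two directions. The rates need no symmetry, so that no character formula or diagonalization is available. Also, the expected number of untouched items may be as large as $n^{1/2-\varepsilon}$, whereas the inclusion–exclusion used in [8] loses a factor exponential in that number. We follow instead the law of the matching conditionally on the current set of touched items. A restriction lemma shows that a newly touched item couples each Fourier level only weakly to the levels below it. This gives a closed system of differential inequalities.

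Section 2 contains the definitions and the algebraic tools, and Section 3 states the theorems. Sections 4 and 5 prove the approximation, Section 6 proves the converse, and Section 7 concludes.

## 2. Crossings: Basic definitions and preliminary results

Let $[n]=\{1,\dots,n\}$, let $e$ be the identity, and let $\mathfrak S_A$ be the group of permutations that fix every item outside $A$. We read $\sigma(i)=j$ as "track $i$ follows item $j$", and put $H_j(\sigma)=\mathbb 1_{\sigma(j)\ne j}$. The GMM with central matching $\sigma_0$ and dispersion $\boldsymbol\theta\in\mathbb R^n$ is
$$p(\sigma)\propto\exp\Big(-\sum_{j}\theta_jH_j(\sigma\sigma_0^{-1})\Big).$$

### 2.1. The crossing process

A *network* is a symmetric array of rates $r_{ij}\ge0$ with $r_{ii}=0$. Each pair $\{i,j\}$ *crosses* at the times of an independent Poisson process of rate $r_{ij}$, and then the current matching $\sigma$ becomes $(ij)\sigma$. Let $X_t$ be the matching at time $t$. We take $X_0=e$; starting from $\sigma_0$ gives $X_t\sigma_0$ and only moves the centre in our results.

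Write $r(i,A)=\sum_{j\in A}r_{ij}$ and $d_i=r(i,[n])$. The network is *regular* if all $d_i$ are equal. The Laplacian on $A$ is $L_Af(i)=\sum_{j\in A}r_{ij}(f(i)-f(j))$, and $\operatorname{gap}(A)$ is its second smallest eigenvalue. For $K\ge2$, the network is *$K$-dense* if
$$\max_{i,j}r_{ij}\le K/n\qquad\text{and}\qquad\operatorname{gap}([n])\ge1/K .$$
Rates equal to zero are allowed. Let $B$ consist of $\lfloor n/\log n\rfloor$ items with the smallest $d_i$. The *bulk gap* is $\gamma=\operatorname{gap}([n]\setminus B)$.

Extending functions by zero, and testing on the indicator of an item $i\in A$, gives respectively
$$\operatorname{gap}(A')\ge\operatorname{gap}(A)-\frac{K|A\setminus A'|}n\quad(A'\subseteq A),\qquad\operatorname{gap}(A)\le\frac{|A|}{|A|-1}\,r(i,A).\tag{2.1}$$
Hence $1/(2K)\le d_i\le K$ and $1/(2K)\le\gamma\le2K$ for large $n$.

### 2.2. The touched set

An item is *touched* once it has taken part in a crossing. Let $A_s$ be the set of items touched by time $s$, and let $\pi_s(A)=P(A_s=A)$. Let $\mathcal C(A)$ be the event that every item of $A$ has crossed another item of $A$ by time $s$.

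**Lemma 1.** *Let $v\in A$, $\pi_s(A)>0$ and $q=e^{-sr(v,A)}$. Then*
$$\frac{\pi_s(A\setminus v)}{\pi_s(A)}=q\,\frac{P(\mathcal C(A\setminus v))}{P(\mathcal C(A))}\le\frac q{1-q}.$$

**Proof.** The event $A_s=A$ says that $\mathcal C(A)$ holds and that only pairs inside $A$ have crossed. This gives the identity. Moreover, $\mathcal C(A)$ follows from $\mathcal C(A\setminus v)$ together with the independent event that $v$ crosses an item of $A$. □

We use two standard facts on Poisson processes [10]. Increasing events are positively correlated (Harris' inequality). If adding a point changes a functional by at most one, its variance is at most the expected number of points (Poincaré's inequality).

### 2.3. Algebraic results

Let $A^{(k)}$ be the set of $k$-tuples of distinct items of $A$, and let $y_{-a}$ be $y$ without its coordinate $a$. A function on $A^{(k)}$ is *harmonic* if its sum over any one coordinate, the others being fixed, is zero. This property is preserved by $\mathfrak S_A$.

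A *test of order $k$ on $A$* is a function $F(x,y)$ on $A^{(k)}\times A^{(k)}$ that is harmonic in $y$. Tests of order zero are constants. Given weights $\omega(i)\ge1$, put $\omega(y)=\prod_a\omega(y_a)$. For $\sigma\in\mathfrak S_A$ and a signed measure $M$ on $\mathfrak S_A$, define
$$\widehat F(\sigma)=\sum_xF(x,\sigma x),\qquad\|F\|_\omega^2=\sum_{x,y}\frac{F(x,y)^2}{\omega(y)^2},\qquad N_k(M;\omega)=\sup_{\|F\|_\omega\le1}M(\widehat F),$$
where the supremum is over tests of order $k$.

The irreducible representations of $\mathfrak S_A$ are indexed by the partitions $\lambda$ of $|A|$. The *level* of $\lambda$ is $|A|-\lambda_1$. We write $M|_S$ for the image of $M$ under $\sigma\mapsto\sigma|_S$.

**Lemma 2.** *Let $M'$ be the isotypic projection of $M$ on the levels $1,\dots,k_0$, and let $S$ be a uniform $l$-subset of $A$. Then*
$$\big(E_S\big\|M'|_S\big\|_1\big)^2\le\sum_{k=1}^{k_0}\binom lkN_k(M;1)^2 .$$
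*The components of level greater than $l$ have zero image.*

**Proof.** Let $\lambda$ have level $k$, and let $c_\lambda$ be the number of standard tableaux of $\lambda$ with its first row deleted. By the branching rule [14], the multiplicity of $\lambda$ in $\mathbb R^{A^{(l)}}$ is the number of standard tableaux of skew shape $\lambda/(|A|-l)$. This number is zero if $l<k$, equals $c_\lambda$ if $l=k$, and is always at most $\binom lkc_\lambda$.

Summing over a coordinate is an equivariant map from $\mathbb R^{A^{(k)}}$ to $\mathbb R^{A^{(k-1)}}$. Hence the $c_\lambda$ copies of $\lambda$ in the first space are harmonic. Writing $M_\lambda$ for the Fourier transform, we get
$$\sum_{\lambda\text{ of level }k}c_\lambda\|M_\lambda\|_{\rm HS}^2\le N_k(M;1)^2 .$$
By Cauchy–Schwarz, the left side in the lemma is at most $\sum_{x,y\in A^{(l)}}M'(\sigma x=y)^2$. This is the squared Hilbert–Schmidt norm of $M'$ acting on $\mathbb R^{A^{(l)}}$, and the bounds on the multiplicities give both claims. □

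**Removing one or two items.** The restriction of a test to a smaller set is not harmonic. The next lemma repairs it, at a cost that depends only on the entries involving the removed items.

Let $Z\subset A$, and let $\tilde\omega$ equal $1$ on $Z$ and $\omega$ elsewhere. Let $\Gamma$ be the set of $(x,y)$ with $y_a\in Z$ for some $a$, and $\Delta$ the set with $x_a=y_a\in Z$ for some $a$. Put
$$h_Z(G)=\|G\mathbb 1_\Delta\|_{\tilde\omega}+n^{-1/2}\|G\mathbb 1_\Gamma\|_{\tilde\omega}.$$

**Lemma 3.** *Let $|Z|\in\{1,2\}$, $|A\setminus Z|\ge n/2$ and $1\le k\le n/10$. For every test $G$ of order $k$ on $A$ there are tests $G_l$ of order $k-l$ on $A\setminus Z$, $0\le l\le\min(k,|Z|)$, such that $\widehat G=\sum_l\widehat G_l$ on $\mathfrak S_{A\setminus Z}$ and*
$$\big\|G_0-G|_{A\setminus Z}\big\|_\omega\le C\sqrt k\,h_Z(G),\qquad\|G_l\|_\omega\le Ck\,h_Z(G)\quad(l\ge1).$$
*The constant $C$ is absolute.*

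**Proof.** All norms use $\tilde\omega$. First let $Z=\{v\}$ and $A'=A\setminus v$. Fix $x\in A'^{(k)}$. Let $f_{a,x}$ be the function of $y_{-a}$ obtained by setting $y_a=v$ in $G(x,\cdot)$. It is harmonic on $A'$, and the sum of $G(x,y)$ over $y_a\in A'\setminus y_{-a}$ equals $-f_{a,x}(y_{-a})$.

We look for harmonic functions $\varphi_{a,x}$ such that
$$G_0(x,y)=G(x,y)-\sum_a\varphi_{a,x}(y_{-a})$$
is harmonic on $A'$. For $b\ne a$, the sum of $\varphi_{b,x}(y_{-b})$ over $y_a\in A'\setminus y_{-a}$ is minus the missing term, the one with $y_a=y_b$. The conditions are therefore
$$(|A'|-k+1)\varphi_{a,x}-\sum_{b\ne a}J_{ab}\varphi_{b,x}=-f_{a,x},\qquad1\le a\le k,$$
where $J_{ab}$ renames a coordinate. Each $J_{ab}$ is an isometry and preserves harmonicity, so the off-diagonal part of the system has norm at most $k-1$. The Neumann series gives a harmonic solution with
$$\Big(\sum_{a,x}\|\varphi_{a,x}\|^2\Big)^{1/2}\le\frac{\|G\mathbb 1_\Gamma\|}{|A'|-2k+2}\le\frac4n\|G\mathbb 1_\Gamma\| .$$
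The weights are at least one, so adding a free coordinate multiplies a norm by at most $\sqrt n$. Thus
$$\big\|G_0-G|_{A'}\big\|\le4\sqrt{k/n}\,\|G\mathbb 1_\Gamma\|.\tag{2.2}$$

For $\sigma\in\mathfrak S_{A'}$ we have
$$\widehat G(\sigma)-\widehat G_0(\sigma)=\sum_a\sum_{x\in A'^{(k)}}\varphi_{a,x}(\sigma x_{-a})+\sum_a\sum_{x:\,x_a=v}G(x,\sigma x).$$
Grouping the terms by $x_{-a}$ writes this as $\widehat G_1(\sigma)$ for a test $G_1$ of order $k-1$. Cauchy–Schwarz over $a$ and $x_a$ gives
$$\|G_1\|\le4\sqrt k\,h_{\{v\}}(G).\tag{2.3}$$

Now let $Z=\{v,w\}$ and $h=h_Z(G)$. Remove $v$ as above, and then remove $w$ from both $G_0$ and $G_1$. By (2.2), the part of $G_0$ with $w\in y$ has norm at most $C\sqrt n\,h$, and $h_{\{w\}}(G_0)\le C\sqrt k\,h$. Also $h_{\{w\}}(G_1)\le2\|G_1\|\le8\sqrt k\,h$. A second use of (2.2) and (2.3) gives the stated bounds. □

## 3. The generalized Mallows model as a limit law

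Let $S$ be a uniform random set of $m$ tracks. With $\sigma$ drawn from the GMM with parameters $(\sigma_0,\boldsymbol\theta)$, put
$$D_m(t;\sigma_0,\boldsymbol\theta)=E_S\big\|\operatorname{Law}(X_t|_S)-\operatorname{Law}(\sigma|_S)\big\|_{\rm TV}.$$
For $m=n$ this is the total variation distance between the laws of the complete matchings. Define $T_m$ and $\tau_m$ by
$$\frac mn\sum_je^{-d_jT_m}=1,\qquad\tau_m=\frac12\max\Big\{T_m,\frac{\log m}\gamma\Big\}.$$

**Theorem 1.** *For every $K\ge2$ and $0<\varepsilon\le1$ there are $c>0$ and $m_0$ with the following property. For every $K$-dense network, every $m_0\le m\le n$ and every $t\ge(1+\varepsilon)\tau_m$,*
$$D_m\big(t;e,\boldsymbol\theta(t)\big)\le m^{-c},\qquad\text{where }\theta_j(t)=\log\big(1+ne^{-d_jt}\big).$$

**Theorem 2.** *Fix $K\ge2$ and $0<\varepsilon<1$. As $m\to\infty$,*
$$\inf_{\sigma_0,\ \boldsymbol\theta\in\mathbb R^n}D_m(t;\sigma_0,\boldsymbol\theta)\to1,$$
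*uniformly over the $K$-dense networks on $n\ge m$ items and the times $t\le(1-\varepsilon)\log m/(2\gamma)$ that satisfy one of the following conditions.*

(a) *$m=n$, $t\ge1$, and either the network is regular or $r_{ij}\ge1/(Kn)$ for all $i\ne j$.*

(b) *$t\ge\varepsilon\log m$, and $d_i\ge\gamma+\varepsilon$ for all $i\notin B$.*

**Corollary 1.** *Suppose that the networks are regular and $K$-dense, or that $r_{ij}=w(i/n,j/n)/n$ for $i\ne j$, with $w$ a fixed positive, symmetric, continuous function on $[0,1]^2$. Fix $0<\varepsilon<1$. The total variation distance from the law of $X_t$ to the family of all Hamming GMMs tends to $1$ if $1\le t\le(1-\varepsilon)\log n/(2\gamma)$. It tends to $0$ if $t\ge(1+\varepsilon)\log n/(2\gamma)$.*

**Proof.** In the second case all $nr_{ij}$ with $i\neq j$ lie in some interval $[1/K,K]$, so the network is $K$-dense. In both cases $\min_{i\notin B}d_i=\min_id_i+o(1)$. By (2.1), $\gamma\le\min_id_i+o(1)$. Since $T_n\le\log n/\min_id_i$, we get $\tau_n\sim\log n/(2\gamma)$. Apply Theorems 1 and 2(a). □

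**Two teams.** Split the players into two equal teams. Let the rate be $(1+b)/n$ within a team and $(1-b)/n$ across teams, with $0\le b<1$. Then $T_n\sim\log n$ and $\gamma\to1-b$, so the GMM sets in at time $\log n/(2(1-b))$. If $b<1/2$, polynomially many players are still untouched at that time. If $b>1/2$, the team structure outlasts the untouched players, and the GMM applies only when it is already almost uniform.

## 4. Uniformity on the touched set

In this section $(1+\varepsilon)\tau_m\le t\le4\tau_m$. Constants $c,C$ depend only on $K$ and $\varepsilon$, and $m$ is large. Put
$$\eta=\frac\varepsilon{8K^2},\qquad\kappa=\frac\eta{8K},\qquad\beta=\frac\kappa K .$$

**Proposition 1.** *With $\operatorname{Unif}_A$ the uniform law on $\mathfrak S_A$,*
$$\sum_A\pi_t(A)\,E_S\big\|\operatorname{Law}(X_t|_S\mid A_t=A)-\operatorname{Unif}_A|_S\big\|_{\rm TV}\le Cm^{-\eta/2}.$$

The proof uses two further constants. We first choose $\delta\le\beta/4$ small enough, and then a time $s_0$ large enough. A set $A$ is *large* if $|A|\ge(1-\delta)n$. The levels up to $\beta n$ are treated in Sections 4.1–4.3, and the others in Section 4.4.

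### 4.1. Decay on a fixed set

A few items may be much slower than the bulk, and we compensate for them with weights. For $0\le s\le t$ let
$$g=\frac{(1+\eta)\log m}{2t},\qquad g_i=\min\{g,(1-\eta)d_i\},\qquad\omega_s(i)=e^{(g-g_i)(t-s)} .$$
We have $T_m\ge K^{-1}\log m$, $\tau_m\le K\log m$ and $(1-\eta)(1+\varepsilon)\ge1+\varepsilon/2$. It follows that $1/(8K)\le g\le(1-\eta)\gamma$, and that
$$\frac mn\sum_ie^{-2(1-\eta)d_it}\le\max_ie^{-\varepsilon d_iT_m/2}\le m^{-2\eta}.\tag{4.1}$$
Since $e^{2gt}=m^{1+\eta}$, this gives
$$\sum_i(\omega_s(i)-1)^2\le nm^{-\eta},\qquad\sum_i\omega_s(i)^2\le2n.\tag{4.2}$$

Let $\mathcal L_A=\sum_{\{i,j\}\subseteq A}r_{ij}(1-(ij))$. A transposition acts on a test by $F^{(ij)}(x,y)=F(x,(ij)y)$. This agrees with its action $\widehat F\mapsto\widehat F((ij)\,\cdot)$ on functions of a permutation.

**Lemma 4.** *If $A$ is large, $F$ is a test of order $k\le\beta n$ on $A$, and $0\le s\le s'\le t$, then*
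$$\big\|e^{-(s'-s)\mathcal L_A}F\big\|_{\omega_s}\le e^{-(g+2\kappa)k(s'-s)}\|F\|_{\omega_{s'}} .$$

**Proof.** Let $\omega$ be the weight at any fixed time. We begin with one coordinate. Let $f:A\to\mathbb R$ have sum zero, and put $\varphi=f/\omega$. Then $\langle f/\omega^2,L_Af\rangle=\langle\varphi,\omega^{-1}L_A\omega\varphi\rangle$.

The entries of $\omega^{-1}L_A\omega-L_A$ are bounded in absolute value by $(K/n)|\omega(i)-\omega(j)|$. By (4.2), this matrix has Hilbert–Schmidt norm $o(1)$. The same is true of the off-diagonal part of $L_A$ in the rows and columns of $B$. Hence $\omega^{-1}L_A\omega$ is within $K\delta+o(1)$, in operator norm, of
$$L_{A\setminus B}\oplus\operatorname{diag}(d_i)_{i\in A\cap B}.$$
As $\sum_i\omega(i)\varphi(i)=0$, (4.2) shows that the sum of $\varphi$ over $A\setminus B$ is $o(\sqrt n)\|\varphi\|_2$. Moreover $\operatorname{gap}(A\setminus B)\ge\gamma-K\delta$, $\min(\gamma,d_i)\ge g_i+4\kappa$ and $2K\delta\le\kappa/2$. Therefore
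$$\langle f/\omega^2,L_Af\rangle\ge\sum_i(g_i+3\kappa)\frac{f(i)^2}{\omega(i)^2}.\tag{4.3}$$

Now let $f$ be harmonic on $A^{(k)}$, and extend it by zero to $A^k$. Write $L_A^{(a)}$ for $L_A$ acting on coordinate $a$, and $y^{ab}$ for $y$ with coordinates $a$ and $b$ exchanged. On $A^{(k)}$,
$$\mathcal L_Af(y)=\sum_aL_A^{(a)}f(y)-\sum_{a<b}r_{y_ay_b}\big(f(y)+f(y^{ab})\big).$$
Apply (4.3) along every coordinate line. The last sum has weighted operator norm at most $Kk^2/n\le\kappa k$, so
$$\langle f/\omega^2,\mathcal L_Af\rangle\ge\sum_y\Big(2\kappa k+\sum_ag_{y_a}\Big)\frac{f(y)^2}{\omega(y)^2}.$$
Finally, let $F_u=e^{-(s'-u)\mathcal L_A}F$. Since $\partial_u\log\omega_u(y)=-\sum_a(g-g_{y_a})$, we get $\partial_u\|F_u\|_{\omega_u}^2\ge2(g+2\kappa)k\|F_u\|^2_{\omega_u}$. Integrate from $s$ to $s'$. □

### 4.2. The initial time

Let $\mathcal G$ be the event that $X_{s_0}$ has at most $\delta n$ cycles. Untouched items are fixed points, so on $\mathcal G$ the set $A_s$ is large for all $s\ge s_0$.

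**Lemma 5.** *If $s_0$ is a large enough constant, then $P(\mathcal G^c)\le C/n$, and for every $\sigma$*
$$P(X_{s_0}=\sigma,\ \mathcal G)\le e^{Kns_0/2}\,n^{\delta n}/n! .$$

**Proof.** We count short cycles, in the spirit of [15]. Let $\ell=\lceil8/\delta\rceil$, and let $Y_s$ be the number of cycles of $X_s$ of length at most $\ell$. Each of these merges with another cycle at rate at least $1/(4K)$. Hence $Y_s$ decreases at rate at least $Y_s/(8K)$.

At most $n\ell$ pairs split off a short cycle, and a split adds at most two to $Y_s$. Thus $\partial_sEY_s\le-EY_s/(8K)+2K\ell$. The expected number of cycles at time $s_0$ is then at most
$$n/\ell+ne^{-s_0/(8K)}+16K^2\ell\le\delta n/2 .$$
An additional crossing multiplies $X_{s_0}$ by a transposition, and so changes the number of cycles by one. Poincaré's and Chebyshev's inequalities give the first claim.

The law of the crossings up to time $s_0$ has density at most $e^{Kns_0/2}$ with respect to their law when all rates are $K/n$. With those rates the matching is conjugation invariant. A permutation with $z$ cycles has at least $n!/n^z$ conjugates, which gives the second claim. □

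For $s_0\le s\le t$, define
$$M_{A,s}=P(X_s\in\cdot\,,\ \mathcal G\mid A_s=A),\qquad N_k(s)=\max_{A\text{ large}}N_k(M_{A,s};\omega_s).$$
We have $M_{A,s}=0$ unless $A$ is large, and $N_0(s)\le1$. Put $N_{-1}=0$.

**Lemma 6.** *For $1\le k\le\beta n$ we have $N_k(s_0)\le C^k\sqrt{k!}$.*

**Proof.** Fix a large $A$ and $x\in A^{(k)}$. We run the process inside $A$ and condition on $\mathcal C(A)$. This event forces all $k$ tracks of $x$ to move.

Consider a trajectory of these tracks with $z$ jumps. It visits a set $V$ of at most $k+z$ items. Given the trajectory, the other crossings form a Poisson process of reduced intensity. So the conditional probability of $\mathcal C(A)$ is at most the unconditional probability that all of $A\setminus V$ is touched. Each item is touched with probability at least $1/2$. By Harris' inequality, the conditional probability is therefore at most $2^{k+z}P(\mathcal C(A))$.

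The trajectory has density at most $(K/n)^z$. If all rates in $A$ are replaced by $2K/n$, it has density at least $(2K/n)^ze^{-2Kks_0}$. Therefore
$$P(X_{s_0}x=y\mid A_{s_0}=A)\le C^kP^*(x,y),$$
where $P^*(x,y)$ is the probability, under the equal rates, that all $k$ tracks move and end at $y$.

Let $P_l$ be the $P^*(x,\cdot)$-mass of the tuples with exactly $l$ coordinates in the set $x$. Crossings that bring one of the tracks into $x$ occur at rate at most $2Kk^2/n$, and at least $l/2$ of them are needed. The exponential Markov inequality with base $n/k$ gives $P_l\le(k/n)^{l/2}e^{2Kks_0}$.

The function $P^*(x,\cdot)$ is invariant under $\mathfrak S_{A\setminus x}$, and the orbit of a tuple counted in $P_l$ has size at least $(n/4)^{k-l}$. Hence
$$\sum_yP^*(x,y)^2\le\sum_{l=0}^kP_l^2\,(4/n)^{k-l}\le(C/n)^kk! .$$
By symmetry, $\sum_xP^*(x,y)^2$ has the same value for every $y$. Cauchy–Schwarz and (4.2) now give
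$$N_k(M_{A,s_0};\omega_{s_0})^2\le C^k\sum_{x,y}\omega_{s_0}(y)^2P^*(x,y)^2\le C^k(2n)^k(C/n)^kk! .\qquad\square$$

### 4.3. The recursion over levels

**Lemma 7.** *For $1\le k\le\beta n$ and $s_0\le s\le t$ we have $N_k(s)\le C^k\sqrt{k!}\,e^{-gks}$.*

**Proof.** Fix a large $A$. The touched set reaches $A$ from a set $A\setminus Z$ with $|Z|\in\{1,2\}$. For a test $F$ of order $k$ on $A$, put
$$\alpha_{\{v\}}=r(v,A)\frac{\pi_s(A\setminus v)}{\pi_s(A)},\qquad G^{\{v\}}=\sum_{j\in A\setminus v}q_{vj}F^{(vj)},\qquad q_{vj}=\frac{r_{vj}}{r(v,A)}\le\frac{4K^2}n,$$
$$\alpha_{\{v,w\}}=r_{vw}\frac{\pi_s(A\setminus\{v,w\})}{\pi_s(A)},\qquad G^{\{v,w\}}=F^{(vw)} .$$
Let $\alpha=\sum_Z\alpha_Z$. The forward equations of $(X_s,A_s)$ and of $A_s$, with the quotient rule, give
$$\partial_sM_{A,s}(\widehat F)=-M_{A,s}(\mathcal L_A\widehat F)-\alpha M_{A,s}(\widehat F)+\sum_Z\alpha_ZM_{A\setminus Z,s}\big(\widehat{G^Z}\big).\tag{4.4}$$

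Up to (4.9), the constants depend only on $K$. Write $\omega=\omega_s$. We have $r(v,A\setminus w)\ge(1-\eta)d_v\ge g_v$. For $s_0$ large, Lemma 1 therefore gives
$$\alpha_{\{v\}}\le2Ke^{-g_vs},\qquad\alpha_{\{v,w\}}\le(4K/n)e^{-(g_v+g_w)s}.$$
Since $e^{-g_vs}\omega(v)=e^{-gs}\omega_0(v)$, (4.2) yields
$$\sum_v\alpha_{\{v\}}^2\omega(v)^2\le Cne^{-2gs},\qquad\sum_{v<w}\alpha_{\{v,w\}}^2\omega(v)^2\omega(w)^2\le Ce^{-4gs}.\tag{4.5}$$

Suppose that $\|F\|_\omega=1$. Let $c_j$ be the $\omega$-norm of the part of $F$ with $j\in y$. Let $b_{ij}$ be the $\omega$-norm of the part with $(x_a,y_a)=(i,j)$ for some $a$, and put $z_{ij}=b_{ij}+c_j/\sqrt n$. Every entry of $F$ is counted $k$ times in each family, so
$$\sum_jc_j^2=\sum_{i,j}b_{ij}^2=k,\qquad\sum_{i,j}z_{ij}^2\le4k .$$

*One new item.* If $v\in y$, then $j\in(vj)y$ and $\omega((vj)y)\le\omega(v)\omega(j)\tilde\omega(y)$. Hence
$$h_{\{v\}}(G^{\{v\}})\le\frac Cn\sum_j\omega(v)\omega(j)z_{vj}.$$
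By Cauchy–Schwarz, (4.2) and (4.5),
$$\sum_v\alpha_{\{v\}}h_{\{v\}}(G^{\{v\}})\le C\sqrt k\,e^{-gs}.\tag{4.6}$$
If $v\notin y$, and $y^{a\to v}$ is $y$ with $y_a$ replaced by $v$, then
$$G^{\{v\}}(x,y)=\Big(1-\sum_aq_{vy_a}\Big)F(x,y)+\sum_aq_{vy_a}F(x,y^{a\to v}).$$
So the restriction of $G^{\{v\}}$ to $A\setminus v$ has norm at most $1+C\sqrt{k/n}\,\omega(v)c_v$. The excess over $1$ satisfies
$$\sum_v\alpha_{\{v\}}\sqrt{k/n}\,\omega(v)c_v\le Cke^{-gs}.\tag{4.7}$$

*Two new items.* For $Z=\{v,w\}$, the restriction of $G^Z$ to $A\setminus Z$ equals that of $F$, and has norm at most $1$. Also $h_Z(G^Z)\le\omega(v)\omega(w)(z_{vw}+z_{wv})$. By (4.5),
$$\sum_{|Z|=2}\alpha_Zh_Z(G^Z)\le C\sqrt k\,e^{-2gs}.\tag{4.8}$$

*The differential inequality.* Apply Lemma 3 to each $G^Z$. By (4.6)–(4.8), the last sum in (4.4) is at most
$$(\alpha+Cke^{-gs})N_k+Ck^{3/2}\big(e^{-gs}N_{k-1}+e^{-2gs}N_{k-2}\big).$$
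By Lemma 4, the other two terms of (4.4), together with the change in the weights, contract $N_k(M_{A,s};\omega_s)$ at rate at least $\alpha+(g+2\kappa)k$. At a set $A$ that attains the maximum $N_k(s)$, the two terms in $\alpha$ cancel. The upper right derivative of the locally Lipschitz function $N_k$ therefore satisfies
$$N_k'\le-(g+2\kappa-Ce^{-gs})kN_k+Ck^{3/2}\big(e^{-gs}N_{k-1}+e^{-2gs}N_{k-2}\big).\tag{4.9}$$

Since $g\ge1/(8K)$, we may take $s_0$ so large that $Ce^{-gs_0}\le\kappa$. Then $R_k=e^{gks}N_k$ satisfies
$$R_k'\le-\kappa kR_k+Ck^{3/2}(R_{k-1}+R_{k-2}).$$
Taking suprema over $[s_0,t]$,
$$\sup R_k\le\max\Big\{R_k(s_0),\ \frac C\kappa\sqrt k\,\big(\sup R_{k-1}+\sup R_{k-2}\big)\Big\}.$$
Lemma 6 and induction on $k$ finish the proof. □

### 4.4. The high levels

Let $M^{\rm high}_{A,t}$ be the projection of $M_{A,t}$ on the levels greater than $\beta n$.

**Lemma 8.** *If $\delta$ is small enough and $m>\beta n$, then $\sum_A\pi_t(A)\|M_{A,t}^{\rm high}\|_1\le e^{-n}$.*

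**Proof.** We first compare with equal rates by the path method of [3]. Let $A$ be large. The symmetric stochastic matrix $Q=I-L_A/(2K)$ has its nontrivial eigenvalues in $[0,1-1/(4K^2)]$. Write $r_i=(r_{ij})_{j\in A}$. For a suitable $\ell=\ell(K)$,
$$4K^2Q^{\ell+2}(i,j)\ge\langle r_i,Q^\ell r_j\rangle\ge\frac1{16K^2n}-\Big(1-\frac1{4K^2}\Big)^\ell\frac{K^2}n\ge\frac1{32K^2n}.$$

For a function $\varphi$ on $\mathfrak S_A$, let $\nabla_{ij}=\|\varphi-\varphi((ij)\,\cdot)\|_2$ and $\nabla_{ii}=0$. The identity $(il)=(ij)(jl)(ij)$ gives $\nabla_{il}\le2\nabla_{ij}+\nabla_{jl}$. Iterating this along a stationary path of $Q$,
$$\sum_{i,j}Q^{\ell+2}(i,j)\nabla_{ij}^2\le4(\ell+2)^2\sum_{i,j}Q(i,j)\nabla_{ij}^2 .$$
Hence $\mathcal L_A\ge(c/n)\sum_{\{i,j\}\subseteq A}(1-(ij))$ as quadratic forms.

The sum of all transpositions acts on the representation $\lambda$ as the sum of the contents of its boxes [4], which is at most $|A|(\lambda_1-1)/2$. It follows that $\mathcal L_A\ge\mu n$ on all levels greater than $\beta n/2$, where $\mu>0$ depends only on $K$ and $\beta$. We require $\delta\le\mu/(4K)$.

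Now condition on the path $(A_s)_{s_0\le s\le t}$, which is a Markov chain by itself. Between its jumps, the conditional law of $X_s$, restricted to $\mathcal G$, evolves under $\mathcal L_{A_s}$. At a jump it is embedded in a larger symmetric group and multiplied by an independent random transposition.

Follow the projection of this measure on the partitions with $\lambda_1<|A_t|-\beta n$. These always have level greater than $\beta n/2$. The embedding is an $\ell^2$ isometry and, by the branching rule, it only adds boxes. So the other partitions never contribute to this projection. Its $\ell^2$ norm thus does not increase at the jumps, and decays at rate at least $\mu n$ between them.

Average over the paths and sum over the at most $2^n$ values of $A_{s_0}$. With $\|\cdot\|_1\le\sqrt{n!}\,\|\cdot\|_2$ and Lemma 5, we obtain
$$\sum_A\pi_t(A)\|M_{A,t}^{\rm high}\|_1\le2^n\,e^{-\mu n(t-s_0)}\,e^{Kns_0/4}\,n^{\delta n/2}.$$
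Since $m>\beta n$, we have $t\ge\log n/(4K)$, and so $n^{\delta n/2}\le e^{\mu nt/2}$. The claim follows. □

**Proof of Proposition 1.** The component of level zero of $M_{A,t}$ is $P(\mathcal G\mid A_t=A)\operatorname{Unif}_A$. Discarding $\mathcal G^c$ costs $O(1/n)$ in total, by Lemma 5.

Condition on $|S\cap A|\le m$. Since $\omega_t=1$, Lemmas 2 and 7 bound the square of the contribution of the levels $1\le k\le\beta n$ by
$$\sum_{k\ge1}\frac{m^k}{k!}\,C^kk!\,m^{-(1+\eta)k}\le Cm^{-\eta}.$$
The higher levels contribute nothing if $m\le\beta n$. Otherwise they are bounded by Lemma 8. □

## 5. From the touched set to the generalized Mallows model

Put $p_j=e^{-d_jt}$ and $p^V=\prod_{j\in V}p_j$. The GMM of Theorem 1 gives $\sigma$ a weight proportional to
$$\prod_{j:\,\sigma(j)=j}(1+np_j)=\sum_{V\subseteq\{j:\,\sigma(j)=j\}}n^{|V|}p^V .$$
It can therefore be generated by drawing a set $U^*$ with
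$$P(U^*=V)\propto(n-|V|)!\,n^{|V|}p^V,\tag{5.1}$$
and then permuting the other items uniformly. Proposition 1 gives the same description of $X_t$, with the untouched set in place of $U^*$. It remains to compare the two mixtures.

For all $t\ge(1+\varepsilon)\tau_m$, we have $\max_jp_j\le m^{-1/(4K^2)}$. By (4.1) and Cauchy–Schwarz,
$$\frac mn\sum_jp_j^2\le m^{-2\eta},\qquad\frac1n\sum_jp_j\le m^{-1/2-\eta}.\tag{5.2}$$
Let $u=m^{-1/2-\eta/2}$, and let $\rho_S(W)\propto p^W$ for $W\subseteq S$. Let $\nu_S$ be the law of the partial matching that fixes a set $W$ drawn from $\rho_S$ and maps $S\setminus W$ by a uniform injection into $[n]\setminus W$.

**Lemma 9.** *Let $m=n$ or $m\le n/2$. Suppose that a random set $U$ satisfies $P(|U|>nu/2)\le Cm^{-\eta/2}$ and*
$$\Big|\log\frac{P(U=V\cup j)}{p_jP(U=V)}\Big|\le\xi_j:=Cp_j+m^{-1/2}\qquad(j\notin V,\ |V|<nu).\tag{5.3}$$
*Let $Y$ be uniform on $\mathfrak S_{[n]\setminus U}$ given $U$. Then $E_S\|\operatorname{Law}(Y|_S)-\nu_S\|_{\rm TV}\le Cm^{-\eta/4}$.*

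**Proof.** By (5.2) and Markov's inequality, we may fix $S$ with $\sum_{j\in S}p_j\le m^{1/2-3\eta/4}$ and $\sum_{j\in S}p_j^2\le m^{-\eta}$. We may also condition on $|U|\le nu$.

Given $U\setminus S=V$ with $|V|\le nu/2$, the law of $U\cap S$ is proportional to $\rho_S(W)$ times a factor. The factor is zero if $|W|+|V|>nu$. Otherwise it lies between $\exp(-\sum_{j\in W}\xi_j)$ and $\exp(\sum_{j\in W}\xi_j)$. Its $L^1(\rho_S)$ distance from $1$ is at most
$$\exp\Big(2\sum_{j\in S}p_j\xi_j\Big)-1+\frac2{nu}\sum_{j\in S}p_j\le Cm^{-\eta/4}.$$
So the law of $U\cap S$ is within $Cm^{-\eta/4}$ of $\rho_S$. This settles the case $m=n$.

Let $m\le n/2$, and condition on $U\cap S=W$. We use a second moment argument of the kind introduced in [12]. Let $V,V'$ be independent copies of $U\setminus S$ under this conditioning. Removing elements one at a time in (5.3) gives $P(I\subseteq V)\le2^{|I|}p^I$ for every set $I$.

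The density of $Y|_{S\setminus W}$ with respect to a uniform injection into $[n]\setminus W$ has second moment
$$E\prod_{x=n-m+1}^{n-|W|}\frac{x\,(x-|V\cup V'|)}{(x-|V|)(x-|V'|)}\le Ee^{3m|V\cap V'|/n}=\sum_I\big(e^{3m/n}-1\big)^{|I|}P(I\subseteq V)^2 .$$
Here each factor of the product is at most $1+3|V\cap V'|/n$, because $x\ge n/2$ and $|V|,|V'|\le nu$. The last sum is at most $\exp(C\frac mn\sum_jp_j^2)\le1+Cm^{-2\eta}$, which completes the proof. □

**Proof of Theorem 1.** If $n/2<m<n$, then $\tau_n\le\tau_m+C$, and the result follows from the case $m=n$ with $\varepsilon/2$. So assume that $m=n$ or $m\le n/2$. We check the hypotheses of Lemma 9 for both random sets.

*The set $U^*$.* By (5.1), the ratio in (5.3) is $n/(n-|V|)$, whose logarithm is at most $2u$. Since $n!/(n-l)!\ge(n/e)^l$,
$$P(|U^*|=l)\le\frac{P(|U^*|=l)}{P(U^*=\varnothing)}\le\Big(\frac{e^2\sum_jp_j}l\Big)^l .$$
With (5.2), this gives the tail bound. So Lemma 9 applies to the GMM for every $t\ge(1+\varepsilon)\tau_m$.

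*The untouched set, for $t\le4\tau_m$.* The tail bound is Markov's inequality. Put $A=[n]\setminus V$ and $A'=A\setminus j$. We have $p_j\le e^{-tr(j,A)}\le p_je^{Ktu}$ and $tu=o(m^{-1/2})$. Lemma 1 then gives the upper bound on the ratio in (5.3).

For the lower bound, suppose that $\mathcal C(A)$ holds and $\mathcal C(A')$ fails. Then some $i\in A'$ has crossed $j$ and no item of $A'$. In addition, the event $\mathcal E_i$ holds that every item of $A'\setminus i$ has crossed an item of $A\setminus i$. These events are independent, and $P(\mathcal E_i)\le2P(\mathcal C(A))$ by Harris' inequality. Hence
$$1-\frac{P(\mathcal C(A'))}{P(\mathcal C(A))}\le2\sum_{i\in A'}tr_{ij}e^{-tr(i,A')}\le4Ktu .$$
The identity in Lemma 1 now completes (5.3).

For $t\le4\tau_m$, the theorem follows from Proposition 1 and the two applications of Lemma 9.

For $t\ge4\tau_m\ge2T_m$, the law $\nu_S$ is on average within $\frac mn\sum_jp_j\le m^{-1/(2K^2)}$ of a uniform injection. So the restricted GMM is within $Cm^{-\eta/4}$ of a uniform injection at all these times, and so is $X_t|_S$ at time $4\tau_m$. Finally, $X_t|_S$ is a Markov chain for which the uniform injection is stationary, so its distance from that law does not increase. □

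## 6. Before the threshold

We need only one property of the GMM. Let $I=\{i:\sigma(i)=\sigma_0(i)\}$. Given $I$, the rest of $\sigma$ is uniform among the bijections $I^c\to\sigma_0(I^c)$ that disagree with $\sigma_0$ everywhere. At least a third of the permutations of a set of size other than one are derangements. This gives the following.

**Property 1.** Under every GMM, the law of $\sigma|_{I^c}$ given $I$ is at most three times the uniform law on all bijections $I^c\to\sigma_0(I^c)$.

All estimates below are uniform in $\sigma_0$ and $\boldsymbol\theta$.

### 6.1. A slow mode of the network

**Proof of Theorem 2(b).** We use an eigenfunction statistic, as in Wilson's method [20], corrected for the agreements with $\sigma_0$. Let $\varphi$ be an eigenvector of $L_{[n]\setminus B}$ for $\gamma$, extended by zero, with $\sum_i\varphi(i)=0$ and $\sum_i\varphi(i)^2=n$. For $i\notin B$,
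$$\big(r(i,[n]\setminus B)-\gamma\big)\varphi(i)=\sum_jr_{ij}\varphi(j),$$
and so $\|\varphi\|_\infty\le2K/\varepsilon$. The Rayleigh quotient of $\varphi$ for $L=L_{[n]}$ is at most $\gamma+K/\log n$. Since $t\le K\log n$, Jensen's inequality gives $\langle\varphi,e^{-tL}\varphi\rangle\ge cne^{-\gamma t}$.

Consider the following functions of $S$ and $\sigma|_S$:
$$\Phi=\sum_{i\in S}\varphi(i)\varphi(\sigma(i)),\qquad\Xi=|(S\cap I)\setminus B| .$$

Under a GMM, condition on $S$ and $I$. For a uniform bijection on $I^c$, the terms with $i\in S\setminus I$ have total variance $O(m)$. Their total mean is at most $C|\sum_{i\in S\setminus I}\varphi(i)|$. Also $\sum_{i\in S}\varphi(i)=O_P(\sqrt m)$. Property 1 therefore gives $\Phi\le C_0\Xi+O_P(\sqrt m)$ for a constant $C_0$.

Now take $\sigma=X_t$. The quantity $E[\Phi\mid S]=\sum_{i\in S}\varphi(i)(e^{-tL}\varphi)(i)$ has mean at least $cme^{-\gamma t}$ and variance $O(m)$. Given $S$, the martingale
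$$s\mapsto\sum_{i\in S}\varphi(i)\big(e^{-(t-s)L}\varphi\big)(X_s(i))$$
ends at $\Phi$ and has bounded jumps at rate at most $Km$. Hence $\operatorname{Var}(\Phi\mid S)\le Cmt$. A track jumps to a given item at rate at most $K/n$, so
$$E\,\Xi\le me^{-(\gamma+\varepsilon)t}+Kt .$$
Since $me^{-\gamma t}\ge m^{(1+\varepsilon)/2}$ and $t\to\infty$, both $E\,\Xi$ and $\sqrt{mt}$ are $o(me^{-\gamma t})$.

The event $\Phi-C_0\Xi>m^{1/2+\varepsilon/4}$ thus has probability $1-o(1)$ for $X_t$, and $o(1)$ under the GMM. □

### 6.2. Isolated crossings

**Proof of Theorem 2(a).** Put $\Psi=\sum_{i<j}r_{ij}e^{-(d_i+d_j)t}$. We first prove the claim when $\Psi\ge n^{\varepsilon/4}$.

Call a pair $\{i,j\}$ *admissible* if $\sigma_0(i)\ne j$ and $\sigma_0(j)\ne i$. At most $n$ pairs are not admissible. By Property 1, the expected number of admissible 2-cycles under a GMM is at most $3/2$.

A pair is a 2-cycle of $X_t$ if it has crossed exactly once and neither item has had another crossing. This has probability $tr_{ij}e^{-(d_i+d_j-r_{ij})t}$. The expected number of admissible pairs of this kind is thus at least $\Psi-Kt\to\infty$.

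For overlapping pairs these events are exclusive. For disjoint pairs, their joint probability is at most $e^{4Kt/n}$ times the product of their probabilities. By Chebyshev's inequality, the number of admissible 2-cycles of $X_t$ tends to infinity in probability. This separates the two laws.

Now let $\varepsilon'=\varepsilon/(4K)\le\varepsilon\gamma/2$. There are three cases.

1. If $t\le\log n/(4K)$, then $\Psi\ge cne^{-2Kt}\ge c\sqrt n$, and the argument above applies.
2. If $t>\log n/(4K)$ and $d_i\ge\gamma+\varepsilon'$ for all $i\notin B$, then part (b) applies with $\varepsilon'$.
3. Otherwise, the set $B'=\{i:d_i\le\gamma+\varepsilon'\}$ contains $B$, and equals $[n]$ if the network is regular. Under either hypothesis in (a), the pairs inside $B'$ have total rate at least $cn/\log^2n$. Hence
$$\Psi\ge\frac{cn}{\log^2n}\,n^{-(1+\varepsilon/2)(1-\varepsilon)}\ge n^{\varepsilon/4},$$
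and the argument above applies again. □

## 7. Conclusions

In dense networks, the GMM under the Hamming distance can be derived from pairwise confusions. After time $(1+\varepsilon)\tau_n$, the $\binom n2$ crossing rates act on the matching only through the $n$ numbers $d_j$, up to a vanishing error. The dispersion parameters then have a direct meaning: $(e^{\theta_j}-1)/n$ is the probability that item $j$ has never been confused.

The results also mark the limits of the model. For complete matchings, the range of Theorem 1 is one of heavy noise, with fewer than $\sqrt n$ items expected to be untouched. For the networks of Corollary 1 this cannot be avoided at times $t\ge1$, since earlier on either isolated exchanges or a slow mode of the network are visible in a single observation. A large random set of tracks follows the GMM much sooner, after a time logarithmic in its size.

We do not claim that $\tau_n$ is the exact threshold when a few exceptionally slow items make $T_n$ exceed $\gamma^{-1}\log n$. For partial matchings, the lower bound is proved only under condition (b). Sparse networks are not covered.
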